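# The Minimax Regret of $k$-Means When Only the Nearest Center Is Revealed

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-means clustering, or vector quantization, one chooses $k$ centers in $\mathbb R^d$ and pays the squared distance from each data point to the nearest center. If points arrive online and are revealed, the regret against the best fixed centers is $\widetilde O(\sqrt T)$ in every dimension.

The purpose of a quantizer, however, is to avoid transmitting the points. Quantizers that adapt from their own output have been used since the 1970s but, to our knowledge, the rate at which they can approach the best codebook was not known in any dimension.

We determine this rate for every fixed $k\ge2$ and $d\ge1$, together with the rate for arbitrary messages of constant length. The minimax regret is:

- $\widetilde\Theta(T^{2/3})$ for $d\le4$ and $\widetilde\Theta(T^{d/(d+2)})$ for $d\ge5$, if the learner sees only the index of the nearest center;
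- $\widetilde\Theta(\sqrt T)$ for $d\le3$ and $\widetilde\Theta(T^{(d-1)/(d+1)})$ for $d\ge4$, if it sees one bit, or any fixed number of bits, of its own design.

The upper bounds hold for arbitrary sequences and the lower bounds for i.i.d. data. No exponent depends on $k$.

## 1 Introduction

A *codebook* is a list $C=(c_1,\dots,c_k)$ of centers in $\mathbb R^d$. It represents a point $x$ by the index of the nearest center, at a loss of
$$\ell(C,x)=\min_{i\le k}|x-c_i|^2 .$$
The usual methods for designing codebooks, starting with Lloyd's [22], read the data points.

Often the designer sees only the indices. A server may broadcast a codebook to devices that each hold one measurement and reply with its index. A provider may offer $k$ versions of a product and record which one each customer takes, without learning the customer's ideal version. Neither the point nor the loss is ever observed. In signal processing, updating a quantizer from this information is called *backward adaptation* [18, 19, 24].

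We ask how well this can be done without a model of the data. In each of $T$ rounds, the learner posts a codebook and a hidden point of the unit ball arrives. Performance is measured by the regret against the best fixed codebook. We consider two kinds of feedback.

- *Index feedback.* The learner sees which posted center is nearest to the point. The codebook is also the measuring instrument, so exploration costs distortion.
- *Designed feedback.* The learner sees the answer to a question of its choice with a bounded number of possible answers. Questions cost nothing, so this model isolates the effect of limited communication.

### 1.1 Overview of the Results

| Feedback | $d\le3$ | $d=4$ | $d\ge5$ | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Full | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ | [5, 12] | [4], Thm 4.2 |
| Designed | $T^{1/2}$ | $T^{3/5}$ | $T^{(d-1)/(d+1)}$ | Thm 4.1 | Thm 4.2 |
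| Index | $T^{2/3}$ | $T^{2/3}$ | $T^{d/(d+2)}$ | Thm 3.1 | Thms 3.2, 3.3 |

*Table 1. Minimax regret for fixed $k\ge2$ and $d$, up to logarithmic factors. The last two rows are new. Each entry holds for both i.i.d. and adversarial data.*

Our contributions are the following.

- **Dithered Hedge** (Algorithm 1) attains the last row using indices alone.
- **Trimmed Hedge** (Algorithm 2) attains the middle row using one bit per point.
- Matching lower bounds hold for every $k\ge2$. They show that short messages create a curse of dimensionality already for two centers.
- As a consequence, the optimal excess risk of $k$-means from $T$ samples, with one bit per sample, is $\widetilde\Theta(T^{-\min\{1/2,\,2/(d+1)\}})$ (Corollary 4.1).

For comparison, treating the codebook as an arm of a $kd$-dimensional Lipschitz bandit gives the exponent $(kd+1)/(kd+2)$ [20]. That approach also needs an observation of the loss, which an index does not supply.

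### 1.2 Technical Challenges

**Index feedback.** Up to a term that does not depend on $C$, the loss is minus a convex function of $x$ whose gradient is twice the nearest center. By translating the whole codebook by a random vector (a *dither*), the learner evaluates this gradient at a random point near $x$. Integrating it writes the loss as one smooth global term plus one detail term for each dyadic scale $s$.

The detail at scale $s$ is observed with noise of order $s$, at an extra loss of order $s^2$. The details of all codebooks nearly lie in one space of dimension about $s^{-d}$, whatever $k$ is, so one observation can be shared among them by regression. Balancing cost against variance leads to the sum $\sum_s s^{2-d/2}$. Coarse scales dominate it when $d<4$ and fine scales when $d>4$.

**Designed feedback.** The details are nonnegative, so a one-bit estimate of a detail has second moment proportional to the detail itself. An adversary can make details large. In that case, however, coarser dithering lowers the learner's loss. We tune the dithering so that this gain cancels the variance term of exponential weights.

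**Lower bounds.** We build a compactly supported distribution for which a $d$-dimensional family of hyperplanes gives optimal 2-means partitions. We then remove a little mass near one hyperplane out of about $n^d$. This improves that partition by $n^{-2}$, and a Fourier argument shows that each observation says very little about which hyperplane was chosen.

### 1.3 Further Related Work

When the points are observed, the minimax excess risk of $k$-means is of order $T^{-1/2}$ [4], and regret $\widetilde O(\sqrt T)$ is attainable online [5, 12]. Efficient algorithms with multiplicative guarantees appear in [12, 15]. In zero-delay coding of individual sequences [17, 23], the encoder knows all past points and spends bits to announce new codebooks. Here no party sees more than one point.

The classical backward-adaptive schemes tune the step size of a scalar quantizer [16, 19] or fit an interpolated density to its cell counts [24]. Zamir and Rose [27] analyze backward adaptation in the limit of large block length. We know of no earlier minimax regret bounds for either of our feedback models.

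Several of our tools are known.

- Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi [7] recover an unobserved payoff in bilateral trade by separating locally observable terms from integrals, which they estimate with a uniformly random threshold. We use that estimator in Lemma 3.2, together with Barron's representation of smooth functions by halfspaces [3]. A similar estimator is combined with exponential weights in [8].
- Dithering is classical in quantization [18].
- Our algorithms use least-squares loss estimates [13], optimistic corrections [2], multiscale estimates [9], and outlier removal by leverage [14].
- The $T^{2/3}$ lower bound embeds a revealing-action game [11], as does the one in [7].
- The other lower bounds average a $\chi^2$ bound over many alternatives, as is standard under communication constraints [1, 26]. The alternatives are close to ridgelets [6].
- Our flat distribution is a modification of Student's law with two degrees of freedom, whose special form is known from the study of expectiles [21].

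## 2 The $k$-Means Learning Protocol

Fix $k\ge2$ and $d\ge1$, and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. The horizon $T$ is known.

> **Learning protocol.** For $t=1,\dots,T$:
> 1. a hidden point $x_t\in\mathbb B$ arrives;
> 2. the learner posts a codebook $C_t\in(\mathbb R^d)^k$;
> 3. the learner suffers the hidden loss $\ell(C_t,x_t)$ and receives feedback.

Centers may coincide or lie outside $\mathbb B$, and the learner may randomize. The regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell(C_t,x_t)-\min_C\sum_{t=1}^T\ell(C,x_t)\Big].$$

### 2.1 Feedback

**Index feedback.** The learner sees the smallest index of a center of $C_t$ nearest to $x_t$.

**Designed feedback with $M$ messages.** Along with $C_t$, the learner chooses a measurable map $f_t:\mathbb B\to\{1,\dots,M\}$, and it sees $f_t(x_t)$. One bit is the case $M=2$. The index together with $m$ further bits is covered by $M=k2^m$.

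### 2.2 Environment

**Stochastic (iid).** The points are independent draws from an unknown distribution on $\mathbb B$.

**Adversarial (adv).** The points form an arbitrary sequence fixed in advance.

By conditioning on the sequence, upper bounds for (adv) apply to (iid), and lower bounds for (iid) apply to (adv). We write $R_T^\star$ for the minimax regret in the (iid) setting. The notation $\lesssim$ and $O(\cdot)$ hides constants that depend only on $d$ in the upper bounds, and only on $d$ and $k$ in the lower bounds.

## 3 Index-Feedback Setting

We first prove the lemmas shared by both algorithms. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and let $C+z$ be the codebook $C$ with every center translated by $z$. Put $\sigma_j=2^{-j}$. For $C\in\mathbb B^k$, define
$$\varphi_C(x)=\max_i\{2\langle c_i,x\rangle-|c_i|^2\},\qquad \varphi^s_C(x)=\mathbb E\,\varphi_C(x-sZ),$$
and define the *details*
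$$D_j(C,x)=\varphi_C^{\sigma_{j-1}}(x)-\varphi_C^{\sigma_j}(x),\qquad j\ge1 .$$
Note that $|\varphi_C(x)|\le2|x|+1$.

**Lemma 3.1 (Decomposition).** *Let $C\in\mathbb B^k$ and $x\in\mathbb B$.*

*(a) For $s\ge0$ we have $\mathbb E\,\ell(C+sZ,x)=|x|^2+ds^2-\varphi^s_C(x)$, and $\varphi_C^s(x)$ is nondecreasing in $s$. In particular, $|x|^2-\varphi_C^s(x)\le\ell(C,x)$.*

*(b) We have $0\le D_j(C,x)\le2\sqrt d\,\sigma_j$ and, for $m\ge0$,*
$$-\varphi_C^{\sigma_m}(x)=-\varphi^1_C(x)+\sum_{j=1}^mD_j(C,x).$$

*(c) Let $S$ be uniform on $[\sigma_j,2\sigma_j]$ and independent of $Z$. Let $I$ be the index observed when $C+SZ$ is posted. Then $Y=-2\sigma_j\langle Z,c_I\rangle$ satisfies $\mathbb EY=D_j(C,x)$ and $\mathbb EY^2\le4d\sigma_j^2$.*

*Proof.* We have $\ell(C,y)=|y|^2-\varphi_C(y)$ and $\ell(C+sZ,x)=\ell(C,x-sZ)$, which gives the identity in (a). The function $\varphi_C$ is convex and 2-Lipschitz. Hence $s\mapsto\varphi^s_C(x)$ is convex, even and $2\sqrt d$-Lipschitz. This proves the rest of (a), and (b).

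For $s>0$, the point $x-sZ$ is almost surely not equidistant from two distinct centers. In that case $\nabla\varphi_C(x-sZ)=2c_I$, where $I$ is the index observed with $C+sZ$. Dominated convergence gives $\partial_s\varphi_C^s(x)=-2\,\mathbb E\langle Z,c_I\rangle$. Integrating over $[\sigma_j,2\sigma_j]$ gives the mean of $Y$. Finally, $|Y|\le2\sigma_j|Z|$. ∎

One halfspace query estimates the global term $\varphi^1_C(x)$ for all codebooks at once.

**Lemma 3.2 (Global term).** *One can draw a unit vector $u$ and a threshold $b\in[-1,1]$ at random, and compute numbers $\hat\varphi_C$ from the random draw and the bit $\mathbb I\{\langle u,x\rangle\ge b\}$, so that for all $C\in\mathbb B^k$ and $x\in\mathbb B$,*
$$\mathbb E\hat\varphi_C=\varphi_C^1(x),\qquad|\hat\varphi_C|\le M_0 .$$
*Here $M_0$ depends only on $d$.*

*Proof.* Multiply $\varphi_C^1$ by a fixed smooth, compactly supported function that equals 1 on $\mathbb B$. Each derivative of the product is bounded uniformly in $C$. Fourier inversion therefore gives, on $\mathbb B$,
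$$\varphi_C^1(x)=\int F_C(\xi)e^{\mathrm i\langle\xi,x\rangle}d\xi,\qquad|F_C(\xi)|\lesssim(1+|\xi|)^{-d-2}.$$
Draw $\xi$ with density $p(\xi)\propto(1+|\xi|)^{-d-1}$, set $u=\xi/|\xi|$, and draw $b$ uniformly from $[-1,1]$. Integrating over $b$ shows that
$$E=e^{-\mathrm i|\xi|}+2\mathrm i|\xi|e^{\mathrm i|\xi|b}\,\mathbb I\{\langle u,x\rangle\ge b\}$$
has mean $e^{\mathrm i\langle\xi,x\rangle}$ given $\xi$. Also $|E|\le1+2|\xi|$. Take $\hat\varphi_C=\operatorname{Re}\big(F_C(\xi)E/p(\xi)\big)$. ∎

**Parameters.** Set $r=\max\{d,4\}+2$ for index feedback and $r=\max\{d,3\}+1$ for designed feedback. Let
$$L=\ln T,\qquad\kappa=kL^{d+4}/T .$$
In both models we will prove $R_T\lesssim T\kappa^{2/r}$ for $T\ge3$. Placing all centers at the origin gives $R_T\le T$. We may therefore assume that $\kappa\le1$ and that $T$ exceeds a constant depending on $d$.

Let $J\ge0$ be the largest integer with $\sigma_J^r\ge\kappa$, and put
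$$\sigma=\sigma_J,\qquad\eta=\frac{kL}{T\sigma^2}.$$
Since $\sigma\le2\kappa^{1/r}$, the goal is $R_T\lesssim T\sigma^2$.

Let $\mathcal C$ be the set of codebooks with centers in a $(1/T)$-net of $\mathbb B$ of size at most $(3T)^d$. Projecting centers onto $\mathbb B$ cannot increase a loss, so the best codebook in $\mathcal C$ has total loss within 4 of the optimum. The definitions give
$$\eta\le\frac{\sigma^{r-2}}{L^{d+3}},\qquad\eta\sigma^2\ge\frac1T,\qquad\Big(\frac L\sigma\Big)^d\le T,\qquad J\le L,\qquad1+\frac{\ln|\mathcal C|}\eta\lesssim T\sigma^2.\tag{1}$$

**Lemma 3.3 (Low rank).** *For $1\le j\le J$, there are $N_j\lesssim(L/\sigma_j)^d$ and vectors $a_j(C),e_j(x)\in\mathbb R^{N_j}$, with $|a_j(C)|\lesssim T$ and $|e_j(x)|\le1$, such that*
$$|D_j(C,x)-\langle a_j(C),e_j(x)\rangle|\le T^{-2}\qquad\text{for all }C\in\mathcal C,\ x\in\mathbb B.$$

*Proof.* The density $\gamma_s$ of $sZ$ is entire and satisfies $|\gamma_s(x+\mathrm iy)|=\gamma_s(x)e^{|y|^2/(2s^2)}$. Thus $D_j(C,\cdot)$ extends to an entire function that is $O(1)$ when $\|x\|_\infty\le2$ and $\|y\|_\infty\le2\sigma_j$. It follows that $\theta\mapsto D_j(C,(\cos\theta_1,\dots,\cos\theta_d))$ is holomorphic and $O(1)$ for $\|\operatorname{Im}\theta\|_\infty\le\sigma_j$.

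Shifting contours shows that its cosine coefficient of multi-index $m$ is $O(e^{-\sigma_j\|m\|_1})$. These are the coefficients of $D_j(C,\cdot)$ in the basis of products of Chebyshev polynomials, which are bounded by 1 on $[-1,1]^d$. Keeping the terms with $\|m\|_\infty<n$ leaves an error $O(\sigma_j^{-d}e^{-\sigma_jn})$. By (1), this is at most $T^{-2}$ for some $n\lesssim L/\sigma_j$.

Let $N_j=n^d$. Let $e_j(x)$ list the retained basis functions divided by $\sqrt{N_j}$, and let $a_j(C)$ list their coefficients multiplied by $\sqrt{N_j}$. Then $|a_j(C)|\lesssim N_j\lesssim T$. ∎

Given a distribution $q$ on $\mathcal C$ and a subset $A\subseteq\mathcal C$, define
$$\Sigma_j=T^{-4}\mathrm{Id}+\sum_{C\in A}q(C)a_j(C)a_j(C)^\top,\qquad K_j(C',C)=a_j(C')^\top\Sigma_j^{-1}a_j(C).$$
We call $\lambda_j(C)=K_j(C,C)$ the *leverage* of $C$.

**Lemma 3.4 (Regression).** *For all $C'\in\mathcal C$ and $x\in\mathbb B$,*
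$$\sum_{C\in A}q(C)\lambda_j(C)\le N_j,\qquad\sum_{C\in A}q(C)K_j(C',C)^2\le\lambda_j(C'),$$
$$\Big|\sum_{C\in A}q(C)K_j(C',C)D_j(C,x)-D_j(C',x)\Big|\le T^{-2}\Big(1+2\sqrt{\lambda_j(C')}\Big).$$

*Proof.* Drop the subscript $j$. The first two claims follow from $\sum_Aq\,aa^\top\preceq\Sigma$. For the third, write $D(C,x)=\langle a(C),e(x)\rangle+\rho(C)$ with $|\rho|\le T^{-2}$. The expression inside the absolute value equals
$$-T^{-4}a(C')^\top\Sigma^{-1}e(x)+\sum_{C\in A}q(C)K(C',C)\rho(C)-\rho(C').$$
By Cauchy–Schwarz, each of the first two terms is at most $T^{-2}\sqrt{\lambda(C')}$ in absolute value. We use $\Sigma^{-1}\preceq T^4\mathrm{Id}$ for the first term and the second claim for the other. ∎

We also use the standard inequality for exponential weights, or Hedge [10]. If $q_t(C)\propto\exp(-\eta\sum_{s<t}h_s(C))$ and $\eta h_t\ge-1$ for all $t$, then for every $C\in\mathcal C$,
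$$\sum_t\big(\langle q_t,h_t\rangle-h_t(C)\big)\le\frac{\ln|\mathcal C|}\eta+\eta\sum_t\langle q_t,h_t^2\rangle.\tag{2}$$
Below, $\mathbb E_t$ denotes expectation given the history before round $t$.

### 3.1 Dithered Hedge

Let $G=3+2\sqrt d$, and define
$$H=\sum_{j=0}^J\sigma_j^{2-d/2},\qquad\pi_j=\frac{\sigma^2\sigma_j^{-d/2}}H\quad(0\le j\le J).$$
Then $\sum_j\pi_j\sigma_j^2=\sigma^2$. Since $\sigma_j\ge\sigma$, this implies $\sum_j\pi_j\le1$. Let $\operatorname{clip}$ denote projection onto $[-1/(2\eta),1/(2\eta)]$.

> **Algorithm 1: Dithered Hedge.** For $t=1,\dots,T$:
>
> 1. Set $q_t\propto\exp(-\eta\sum_{s<t}h_s)$. Compute $K_j$ and $\lambda_j$ from $q_t$ with $A=\mathcal C$, and let
> $$v_t(C')=\frac{M_0^2}{\pi_0}+\sum_{j=1}^J\frac{4d\sigma_j^2(1+\lambda_j(C'))}{\pi_j}.$$
> 2. Draw $C\sim q_t$. Independently, choose exactly one of the following.
>    - With probability $\pi_0$, draw $(u,b)$ as in Lemma 3.2 and post $((b+1)u,(b-1)u,\dots,(b-1)u)$. The index is 1 exactly when $\langle u,x_t\rangle\ge b$. Set $\hat g_t(C')=-\hat\varphi_{C'}/\pi_0$.
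>    - With probability $\pi_j$, for $1\le j\le J$, post $C+SZ$ and compute $Y$ as in Lemma 3.1(c). Set $\hat g_t(C')=K_j(C',C)Y/\pi_j$.
>    - Otherwise, post $C+\sigma Z$ and set $\hat g_t=0$.
> 3. Set $h_t(C')=\operatorname{clip}(\hat g_t(C'))-3\eta v_t(C')$ if $\eta v_t(C')\le1$, and $h_t(C')=-G$ otherwise.

**Theorem 3.1.** *Let $\alpha=\max\{2/3,\ d/(d+2)\}$. With index feedback in the (adv) setting, for all $T\ge3$, the learner can guarantee*
$$R_T\lesssim k^{1-\alpha}\,T^\alpha\ln^4T .$$

*Proof.* Let $g_t(C)=-\varphi_C^\sigma(x_t)$, so that $|g_t|\le G$. By (1), we may assume $\eta\le1/(2G)$.

*The raw estimates.* Only one branch is taken in each round. Lemmas 3.1(c), 3.2 and 3.4 therefore give $\mathbb E_t\hat g_t^2\le v_t$ pointwise on $\mathcal C$. Together with Lemma 3.1(b), they also give
$$|\mathbb E_t\hat g_t-g_t|\le2T^{-2}\sum_{j=1}^J(1+\lambda_j)\le\eta v_t,$$
where the last step uses $\eta\sigma_j^2/\pi_j\ge1/T$. By Lemmas 3.3 and 3.4,
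$$\langle q_t,v_t\rangle\lesssim L^d\sum_{j=0}^J\frac{\sigma_j^{2-d}}{\pi_j}=\frac{L^dH^2}{\sigma^2}.$$
Since $H\le(J+1)\sigma^{3-r/2}$, the bounds in (1) yield
$$\eta\langle q_t,v_t\rangle\lesssim\eta L^{d+2}\sigma^{4-r}\le\sigma^2.\tag{3}$$

*The corrected estimates.* We claim that
$$g_t-2G\eta v_t\le\mathbb E_th_t\le g_t,\qquad\mathbb E_th_t^2\le Gv_t,\qquad\eta h_t\ge-1.\tag{4}$$
Suppose first that $\eta v_t\le1$. Clipping changes the mean by at most $2\eta\,\mathbb E_t\hat g_t^2\le2\eta v_t$, so $\mathbb E_th_t\in[g_t-6\eta v_t,\,g_t]$. Moreover, $\mathbb E_th_t^2\le2v_t+18\eta^2v_t^2\le5v_t$ and $\eta h_t\ge-\frac12-3\eta$. As $G\ge5$, this proves (4). If $\eta v_t>1$, then $h_t=-G$, and (4) follows from $|g_t|\le G$ and $G^2\le G^2\eta v_t\le Gv_t$.

Taking expectations in (2) and using (1), (3) and (4), we get, for every $C\in\mathcal C$,
$$\mathbb E\sum_t\big(\langle q_t,g_t\rangle-g_t(C)\big)\le\frac{\ln|\mathcal C|}\eta+3G\eta\,\mathbb E\sum_t\langle q_t,v_t\rangle\lesssim T\sigma^2.\tag{5}$$

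*The cost of exploration.* A halfspace query has loss at most 9. By Lemma 3.1(a), posting $C+sZ$ with $s\ge\sigma$ has expected loss at most $|x_t|^2+g_t(C)+ds^2$. Since $\sum_j\pi_j\sigma_j^2=\sigma^2$,
$$\mathbb E_t\,\ell(C_t,x_t)\le|x_t|^2+\langle q_t,g_t\rangle+O(\sigma^2).$$
Lemma 3.1(a) also gives $|x_t|^2+g_t(C)\le\ell(C,x_t)$. Combining these with (5) yields $R_T\lesssim T\sigma^2\lesssim T\kappa^{2/r}$. Finally, $2/r=1-\alpha$ and $2(d+4)/r\le4$. ∎

### 3.2 $T^{2/3}$ Lower Bound

**Theorem 3.2.** *With index feedback, for all $d\ge1$, $k\ge2$ and $T\ge1$, we have $R_T^\star\gtrsim T^{2/3}$.*

The instance has three groups of points on a line, to be served by two centers. Whether the middle group should join the left or the right one depends on a small imbalance inside it. Only a codebook that cuts through the middle group reveals the imbalance, and every such codebook is suboptimal by a constant. The proof is in Appendix B.

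### 3.3 $T^{d/(d+2)}$ Lower Bound

**Theorem 3.3.** *With index feedback, for all $d\ge2$, $k\ge2$ and $T\ge1$, we have $R_T^\star\gtrsim T^{d/(d+2)}$.*

Here one of about $n^d$ partitions is improved by $n^{-2}$. Averaged over the hidden partition, a halfspace query carries information $O(n^{-d-2})$. The learner therefore loses about $n^{-2}$ per round for about $n^{d+2}$ rounds. The proof is in Appendix C.

## 4 Designed-Feedback Setting

We keep the notation of Section 3, now with $r=\max\{d,3\}+1$.

### 4.1 Trimmed Hedge

The algorithm estimates details only for codebooks of moderate leverage. The next lemma shows that the other codebooks have little weight.

**Lemma 4.1 (Trimming).** *For every distribution $q$ on $\mathcal C$, level $1\le j\le J$ and $\Lambda>0$, there is $A\subseteq\mathcal C$ such that $q(\mathcal C\setminus A)\lesssim N_jL/\Lambda$ and the leverages computed from $(q,A)$ are at most $\Lambda$ on $A$.*

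*Proof.* Start from $A=\mathcal C$. While some $C\in A$ has leverage above $\Lambda$, remove it and recompute. This multiplies $\det\Sigma_j$ by $1-q(C)\lambda_j(C)\le e^{-q(C)\Lambda}$. All eigenvalues of $\Sigma_j$ stay between $T^{-4}$ and $O(T^2)$. Hence $\Lambda\,q(\mathcal C\setminus A)\lesssim N_jL$. ∎

For $1\le j\le J$, let
$$w_j=4\sqrt d\,\eta(J+1)\sigma_jN_j .$$
By (1), $w_j\lesssim L^{-2}\sigma^{r-2}\sigma_j^{1-d}$. Our choice of $r$ gives $\sigma_j^{1-d}\le\sigma^{2-r}$ and $\sigma_j^{3-d}\le\sigma^{4-r}$. Thus, for $T$ large,
$$w_j\le1,\qquad w_j\sigma_j^2\lesssim\sigma^2/L^2,\qquad N_j/w_j\le T.\tag{6}$$

> **Algorithm 2: Trimmed Hedge.** For $t=1,\dots,T$:
>
> 1. Set $q_t\propto\exp(-\eta\sum_{s<t}h_s)$. For $1\le j\le J$, obtain $A_j$ from Lemma 4.1 with $\Lambda=N_j/w_j$, and compute $K_j$ and $\lambda_j$ from $(q_t,A_j)$.
> 2. *Codebook.* Draw $C^\circ\sim q_t$. Mark each level $1\le j\le J$ with probability $w_j$, and also mark it if $C^\circ\notin A_j$. Let $m+1$ be the first marked level, with $m=J$ if there is none. Post $C^\circ+\sigma_mZ$.
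> 3. *Question.* Draw $j$ uniformly from $\{0,\dots,J\}$.
>    - If $j=0$, ask the question of Lemma 3.2 and set $h_t(C')=-(J+1)\hat\varphi_{C'}$.
>    - If $j\ge1$, draw $C\in A_j$ with probability $p_j(C)=q_t(C)(\lambda_j(C)+N_j)/(2N_j)$, and draw $U$ uniformly from $[0,2\sqrt d\sigma_j]$. Ask for the bit $B=\mathbb I\{D_j(C,x_t)\ge U\}$ and set
> $$h_t(C')=\mathbb I\{C'\in A_j\}\,(J+1)\,\frac{q_t(C)}{p_j(C)}\,K_j(C',C)\,2\sqrt d\,\sigma_jB .$$

By Lemma 3.4, the probabilities $p_j(C)$ sum to at most 1. With the remaining probability, no codebook is drawn in step 3 and $h_t=0$.

**Theorem 4.1.** *Let $\alpha=\max\{1/2,\ (d-1)/(d+1)\}$. With one bit of designed feedback in the (adv) setting, for all $T\ge3$, the learner can guarantee*
$$R_T\lesssim k^{1-\alpha}\,T^\alpha\ln^4T .$$

*Proof.* Using the sets $A_j$ of round $t$, define
$$g_t(C)=-\varphi_C^1(x_t)+\sum_{j=1}^J\mathbb I\{C\in A_j\}D_j(C,x_t),\qquad\Gamma_t=\sum_{j=1}^Jw_j\sum_{C\in A_j}q_t(C)D_j(C,x_t).$$
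The details are nonnegative, so Lemma 3.1 gives
$$|x_t|^2+g_t(C)\le\ell(C,x_t).\tag{7}$$

*Bias and range.* Given $j$ and $C$, the variable $2\sqrt d\sigma_jB$ has mean $D_j(C,x_t)$. On $A_j$ we have $\lambda_j\le N_j/w_j\le T$. Lemmas 3.2 and 3.4 then give $|\mathbb E_th_t-g_t|\le3JT^{-3/2}$.

For $C,C'\in A_j$,
$$\frac{q_t(C)}{p_j(C)}|K_j(C',C)|\le\frac{2N_j\sqrt{\lambda_j(C)\lambda_j(C')}}{\lambda_j(C)+N_j}\le\sqrt{N_j\lambda_j(C')}\le\frac{N_j}{\sqrt{w_j}}.$$
Hence $\eta|h_t|\le\sqrt{w_j}/2\le1$ at level $j\ge1$. At level 0, we have $\eta|h_t|\le\eta(J+1)M_0\le1$ for $T$ large.

*Variance.* The second moment of $2\sqrt d\sigma_jB$ is $2\sqrt d\sigma_jD_j(C,x_t)$. By Lemma 3.4 and the symmetry of $K_j$, level $j\ge1$ contributes to $\mathbb E_t\langle q_t,h_t^2\rangle$ at most
$$(J+1)\sum_{C\in A_j}\frac{q_t(C)^2}{p_j(C)}\,\lambda_j(C)\,2\sqrt d\,\sigma_jD_j(C,x_t)\le\frac{w_j}\eta\sum_{C\in A_j}q_t(C)D_j(C,x_t).$$
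Level 0 contributes at most $(J+1)M_0^2$, and $\eta(J+1)\lesssim\sigma^2$ because $r\ge4$. Thus (1) and (2) give, for every $C\in\mathcal C$,
$$\mathbb E\sum_t\big(\langle q_t,g_t\rangle-g_t(C)\big)\le\mathbb E\sum_t\Gamma_t+O(T\sigma^2).\tag{8}$$

*The posted codebook.* The event $m\ge j$ requires level $j$ to be unmarked. Given $C^\circ$, it has probability at most $(1-w_j)\mathbb I\{C^\circ\in A_j\}$. By Lemma 3.1(a) and (b),
$$\mathbb E_t\,\ell(C_t,x_t)\le|x_t|^2+\langle q_t,g_t\rangle-\Gamma_t+d\,\mathbb E_t\sigma_m^2.\tag{9}$$
By Lemma 4.1, level $j$ is marked with probability $O(Lw_j)$. Therefore (6) gives
$$\mathbb E_t\sigma_m^2\lesssim\sigma^2+L\sum_{j=1}^Jw_j\sigma_j^2\lesssim\sigma^2 .$$

Sum (9) over $t$ and apply (8) and (7). The terms $\Gamma_t$ cancel, which leaves $R_T\lesssim T\sigma^2\lesssim T\kappa^{2/r}$. Again $2/r=1-\alpha$ and $2(d+4)/r\le4$. ∎

### 4.2 $\sqrt T$ and $T^{(d-1)/(d+1)}$ Lower Bounds

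**Theorem 4.2.** *Let $k\ge2$ and $T\ge1$. For all $d\ge1$ we have $R_T^\star\gtrsim\sqrt T$, even if the points are revealed. For $d\ge2$ and designed feedback with $M$ messages,*
$$R_T^\star\gtrsim M^{-2/(d+1)}\,T^{(d-1)/(d+1)}.$$
*The same bounds, divided by $T$, hold for the worst-case expected excess risk of a codebook chosen after round $T$.*

The first bound is essentially known [4] and is included for completeness. The second uses the instances of Theorem 3.3, on which an arbitrary question carries average information $O(Mn^{-d-1})$. The proofs are in Appendices B and C.

Returning the codebook posted in a uniformly random round turns Theorem 4.1 into a bound on excess risk. With Theorem 4.2, this gives the following.

**Corollary 4.1.** *Fix $k\ge2$, $d\ge1$ and $M\ge2$. Suppose that each of $T$ i.i.d. points is observed through one adaptively chosen question with $M$ answers. Then the minimax expected excess risk of $k$-means is $\widetilde\Theta(T^{-\min\{1/2,\,2/(d+1)\}})$.*

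## 5 Conclusions

A quantizer can compete with the best fixed codebook using only its own output, on any sequence in a known ball. We found the optimal regret exponent for this task, and for its variant with arbitrary short messages, in every dimension and for every fixed $k\ge2$.

We have not determined the logarithmic factors or the optimal dependence on a growing $k$. Our algorithms also enumerate up to $(3T)^{kd}$ codebooks. It would be useful to know what can be achieved efficiently from indices when an approximation factor is allowed.

## Appendix A. Two Lemmas for the Lower Bounds

For a signed measure $P$, write $\ell(C,P)=\int\ell(C,x)\,dP(x)$. For a distribution $P$, the *gap* of $C$ is
$$\Delta_P(C)=\ell(C,P)-\inf_{C'}\ell(C',P),$$
where $C'$ has as many centers as $C$. For i.i.d. data, $R_T\ge\mathbb E\sum_t\Delta_P(C_t)$.

Our distributions are supported on balls whose radii depend only on $d$ and $k$. Rescaling them into $\mathbb B$ changes the regret by a constant factor.

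An *action* is a codebook, together with a question in the designed model. Given distributions $P_0,P_1,\dots,P_N$, the *information* of an action is the average over $1\le i\le N$ of
$$\mathrm{KL}(\text{law of its feedback under }P_0\,\|\,\text{law of its feedback under }P_i).$$

**Lemma A.1 (Testing).** *Suppose that the actions are divided into cheap and costly ones, and that:*

1. *every codebook has gap at least $\varepsilon$ under at least half of $P_1,\dots,P_N$;*
2. *every cheap action has information at most $1/(16T)$;*
3. *every costly action has information at most $\iota$, and gap at least $c_0$ under each of $P_1,\dots,P_N$.*

*Then every strategy has, under some $P_i$, regret at least*
$$\tfrac14\min\{\varepsilon T,\ c_0/(16\iota)\}.$$
*If all actions are cheap, the bound is $\varepsilon T/4$, and any codebook chosen after round $T$ has expected gap at least $\varepsilon/4$ under some $P_i$.*

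*Proof.* Let $m=\lfloor1/(16\iota)\rfloor$. Stop the interaction when the strategy chooses its $(m+1)$-th costly action, before that action's feedback. Let $\mathbb P_i$ be the law of the stopped transcript under $P_i$, including the learner's randomness. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $1/16+m\iota\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $Y_i=1$ if the interaction is stopped. Otherwise, let $Y_i$ be the fraction of rounds with $\Delta_{P_i}(C_t)\ge\varepsilon$. On every transcript, $\frac1N\sum_iY_i\ge\frac12$. Hence $\frac1N\sum_i\mathbb E_iY_i\ge\frac14$. For the original strategy,
$$\sum_t\Delta_{P_i}(C_t)\ge Y_i\min\{\varepsilon T,\ c_0(m+1)\},$$
which proves the first claim.

If all actions are cheap, no stopping occurs. For a final codebook $\widehat C$, repeat the argument with $Y_i=\mathbb I\{\Delta_{P_i}(\widehat C)\ge\varepsilon\}$. ∎

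The second lemma reduces $k$ centers to two. Fix $R\ge1$ and a unit vector $e$. Place *anchors* at $z_l=6l(R+1)e$ for $1\le l\le k-2$. For a distribution $P$ on $R\mathbb B$, let
$$P^+=\frac1{k-1}\Big(P+\sum_l\delta_{z_l}\Big).$$
Call a codebook *regular* if it has a center within $R+1$ of each anchor and a center within $2R+1$ of the origin.

**Lemma A.2 (Anchoring).** *The following hold for all distributions $P,Q$ on $R\mathbb B$.*

*(a) If $C$ is not regular, then $\Delta_{P^+}(C)\ge1/(k-1)$.*

*(b) If $C$ is regular, it contains a pair of centers $C'$, not depending on $P$, that serves all of $R\mathbb B$. One of these two centers has norm at most $2R+1$, and $\Delta_{P^+}(C)\ge\Delta_P(C')/(k-1)$.*

*(c) For any action, the KL divergence between its feedback laws under $P^+$ and $Q^+$ is at most the one under $P$ and $Q$.*

*Proof.* By placing one center on each anchor, we see that $(k-1)\inf\ell(\cdot,P^+)$ is at most the two-center optimum for $P$, which is at most $R^2$. If $C$ is not regular, then $(k-1)\ell(C,P^+)\ge(R+1)^2$. This proves (a).

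If $C$ is regular, choose one center within $R+1$ of each anchor. These $k-2$ centers are distinct, and they are at distance at least $4R+5$ from $R\mathbb B$. Let $C'$ be the remaining pair. It contains a center of norm at most $2R+1$, which is within $3R+1$ of every point of $R\mathbb B$. Thus $C'$ serves $R\mathbb B$, and $(k-1)\ell(C,P^+)\ge\ell(C',P)$. This proves (b).

Part (c) follows from the joint convexity of the KL divergence. ∎

## Appendix B. The $T^{2/3}$ and $\sqrt T$ Lower Bounds

Let $\tau=1/20$ and $R=1$. For $|\theta|\le1/2$, let $Q_\theta$ put masses
$$\tfrac13,\quad\tfrac{1-\theta}6,\quad\tfrac{1+\theta}6,\quad\tfrac13\qquad\text{on}\qquad-e,\quad-\tau e,\quad\tau e,\quad e .$$
Two centers split these collinear atoms at a threshold, or not at all. Their loss is at least the within-cell variance of the resulting partition. Conversely, the two-center optimum is at most the within-cell variance of any partition into two cells. For the cuts to the left of, to the right of, and between the middle atoms, these variances are
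$$V_{\rm left}=\frac{1+\tau^2}3-\frac{(1+\theta\tau)^2}6,\qquad V_{\rm right}=\frac{1+\tau^2}3-\frac{(1-\theta\tau)^2}6,$$
$$V_{\rm mid}=\frac{(1-\tau)^2(6-2\theta^2)}{3(9-\theta^2)}.$$
The trivial partition has variance at least each of the three. We have
$$V_{\rm right}-V_{\rm left}=\theta/30,\qquad\min\{V_{\rm left},V_{\rm right}\}\le0.1675,\qquad V_{\rm mid}\ge0.189 .$$

Fix $\theta\in(0,1/2]$. A pair of centers that separates $\pm\tau e$ has gap at least $1/50$ under both $Q_\theta$ and $Q_{-\theta}$. Every other pair has gap at least $\theta/30$ under one of them.

Apply Lemma A.1 with $N=2$ and the distributions $Q_0^+,Q_\theta^+,Q_{-\theta}^+$. By Lemma A.2, condition 1 holds with $\varepsilon=\theta/(30(k-1))$. Any feedback, even the point itself, has information at most
$$\mathrm{KL}(Q_0\|Q_{\pm\theta})=-\tfrac16\ln(1-\theta^2)\le\theta^2.$$

*Proof of Theorem 3.2.* Call a codebook cheap if it is regular and gives the same index to $\tau e$ and $-\tau e$. Its information is zero. Every other codebook has gap at least $c_0=1/(50(k-1))$ under both alternatives. Lemma A.1 gives regret $\gtrsim\min\{\theta T,\theta^{-2}\}$. Take $\theta=T^{-1/3}/2$. ∎

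*Proof of the first bound in Theorem 4.2.* Take $\theta=1/(4\sqrt T)$. Then all actions are cheap, and the last part of Lemma A.1 applies. ∎

## Appendix C. The Dimension-Dependent Lower Bounds

Let $d\ge2$. For a unit vector $u$ and $b\in\mathbb R$, let $C_{u,b}$ be the pair of centers $(b\pm\sqrt{1+b^2})u$.

### C.1 A Distribution with Many Optimal Partitions

**Lemma C.1.** *There are a compactly supported distribution $P_0$ on $\mathbb R^d$ and a constant $p_0>0$ such that:*

- *$P_0$ dominates $p_0$ times Lebesgue measure on $\frac12\mathbb B$;*
- *$C_{u,b}$ is an optimal pair of centers for $P_0$ for every $u$ and every $|b|\le1/2$.*

*Proof.* Suppose that $X$ is bounded and rotation invariant, and that $A(b)=\mathbb E|X_1-b|$ satisfies
$$A(b)\le\sqrt{1+b^2}\ \text{ for all }b,\quad\text{with equality for }|b|\le\tfrac12.\tag{10}$$
Any pair of centers can be written as $z\pm su$ with $s\ge0$. Its loss at $x$ is
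$$|x-z|^2+s^2-2s|\langle u,x-z\rangle|.\tag{11}$$
With $b=\langle u,z\rangle$, its expected loss is
$$\mathbb E|X|^2+|z|^2+s^2-2sA(b)\ \ge\ \mathbb E|X|^2+b^2-A(b)^2\ \ge\ \mathbb E|X|^2-1 .$$
Equality holds for $C_{u,b}$ when $|b|\le1/2$. It therefore suffices to construct $X$ with (10) and the required lower bound on its law.

We do this in an odd dimension $d'=2m+1\ge\max\{d,3\}$, with a density bounded below on the unit ball. Projecting onto the first $d$ coordinates preserves rotation invariance and (10), and gives the lower bound on $\frac12\mathbb B$.

*Step 1: an unbounded solution.* Let $Y\in\mathbb R^{d'}$ have density proportional to $(1+|y|^2)^{-(d'+2)/2}$. Then $Y_1$ has density $\frac12(1+y^2)^{-3/2}$. The function $A_\infty(b)=\mathbb E|Y_1-b|$ is even, with $A_\infty(0)=1$ and $A_\infty''(b)=(1+b^2)^{-3/2}$. Hence $A_\infty(b)=\sqrt{1+b^2}$.

*Step 2: truncation.* Write $Y=\rho\Theta$, where $\Theta$ is uniform on the sphere and independent of $\rho$. Fix $\rho_0>1$. Let $\rho'=\rho$ if $\rho\le\rho_0$, and $\rho'=\mathbb E[\rho\mid\rho>\rho_0]$ otherwise. Put $Y'=\rho'\Theta$ and $\widetilde A(b)=\mathbb E|Y'_1-b|$. Then $Y'$ is bounded and $\widetilde A(0)=A_\infty(0)$. By conditional Jensen, $\widetilde A\le A_\infty$.

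The density of $\Theta_1$ is proportional to $(1-y^2)^{m-1}$ on $(-1,1)$. A sphere of radius $\varrho>\rho_0$ thus has a marginal density proportional to $\varrho^{-1}(1-y^2/\varrho^2)^{m-1}$ on $[-1,1]$. On this interval, the densities of $Y_1$ and $Y_1'$ therefore differ by a polynomial in $y^2$ of degree at most $m-1$, with coefficients $O(1/\rho_0)$. Integrating twice from 0 gives
$$A_\infty(b)-\widetilde A(b)=p(b^2)\qquad(|b|\le1),$$
where $p$ is a polynomial of degree at most $m$ with coefficients $O(1/\rho_0)$.

*Step 3: correction.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[3/4,\infty)$. Let $\Psi=\chi p$ and $\psi(b)=\Psi(b^2)$. Then $\widetilde A+\psi$ satisfies (10).

We have $\psi''(b)/2=h(b^2)$, where $h(s)=\Psi'(s)+2s\Psi''(s)$. Define
$$f(y)=(-1/\pi)^m\,h^{(m)}(|y|^2),\qquad y\in\mathbb R^{d'}.$$
For $j\ge1$, polar coordinates give $\int_{\mathbb R^2}h^{(j)}(s+|z|^2)\,dz=-\pi h^{(j-1)}(s)$. Integrating out two coordinates at a time shows that the first marginal of $f$ is $\psi''/2$. Hence
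$$\int f=0,\qquad\int|y_1-b|f(y)\,dy=\psi(b).$$
The function $f$ is radial, supported in the unit ball, and $O(1/\rho_0)$. On that ball, $Y'$ has the same positive density as $Y$. For $\rho_0$ large, adding $f$ to the law of $Y'$ gives the required distribution. ∎

### C.2 Hiding a Better Partition

Let $n$ be a large integer. Let $\mathcal U$ be a $(1/n)$-separated set of unit vectors with $|\mathcal U|\gtrsim n^{d-1}$. The alternatives are indexed by the pairs $i=(u,b)$ with $u\in\mathcal U$ and $b\in\frac{2\pi}n\mathbb Z\cap[0,\frac18]$. Their number is $N\gtrsim n^d$. Define
$$W_i(x)=\frac1n\sum_{j=n}^{2n-1}\cos\big(j(\langle u,x\rangle-b)\big).$$

Fix a smooth radial function $\beta:\mathbb R^d\to[0,1]$ that is positive exactly when $|x|<1/4$. For a function $g$, write $\bar g=\int\beta g/\int\beta$. Let $\nu_i$ be the signed measure with density $-\frac{p_0}4\beta(W_i-\overline{W_i})$, and put $P_i=P_0+\nu_i$. Then $P_i$ is a probability distribution with $P_i\ge P_0/2$, and
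$$\int g\,d\nu_i=-\frac{p_0}4\int\beta\,(g-\bar g)\,W_i .\tag{12}$$

**Lemma C.2.** *There is $c_1>0$ such that, for all large $n$:*

*(a) $\sum_i\nu_i(V)^2\lesssim P_0(V)/n$ for every measurable set $V$;*

*(b) $\sum_i\nu_i(V)^2\lesssim P_0(V)/n^2$ for every open or closed halfspace $V$;*

*(c) $\sum_i(\int g\,d\nu_i)^2\lesssim n^{-3}$ for every $g$ that is 1-Lipschitz on $\frac14\mathbb B$;*

*(d) $\ell(C_{u,b},\nu_i)\le-c_1n^{-2}$ for every $i=(u,b)$.*

*Proof.* Write $\hat f(\xi)=\int f(x)e^{\mathrm i\langle\xi,x\rangle}dx$, and let $\Xi=\{ju:\ u\in\mathcal U,\ n\le j<2n\}$. This set is 1-separated, because
$$|ju-j'u'|^2=(j-j')^2+jj'|u-u'|^2 .$$
For $f\in L^2$ supported in $2\mathbb B$, the Plancherel–Pólya inequality [25] gives
$$\sum_{\xi\in\Xi}|\hat f(\xi)|^2\lesssim\|f\|_2^2.\tag{13}$$
Indeed, $\hat f=\hat f*\omega$ for a fixed Schwartz function $\omega$, so $|\hat f|^2\le\|\omega\|_1\,(|\hat f|^2*|\omega|)$. The sums $\sum_{\xi\in\Xi}|\omega(\xi-\zeta)|$ are bounded uniformly in $\zeta$, and Plancherel's identity gives (13).

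For real $f$, we have $\int fW_{(u,b)}=\operatorname{Re}\frac1n\sum_je^{-\mathrm ijb}\hat f(ju)$. The integers $n,\dots,2n-1$ form a complete residue system modulo $n$. The discrete Parseval identity in $b$ therefore gives
$$\sum_i\Big(\int fW_i\Big)^2\le\frac1n\sum_{\xi\in\Xi}|\hat f(\xi)|^2.\tag{14}$$

Every $\xi\in\Xi$ has $n\le|\xi|<2n$, so $\sum_{l=1}^d|e^{-\mathrm i\xi_l/n}-1|^2\ge4/\pi^2$. Let $f$ be supported in $\frac14\mathbb B$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Applying (13) to $f$ and to its finite differences, and then using (14), we obtain
$$\sum_i\Big(\int fW_i\Big)^2\lesssim\frac1n\min\Big\{\|f\|_2^2,\ \sum_{l=1}^d\|f(\cdot+\mathbf e_l/n)-f\|_2^2\Big\}.\tag{15}$$
In view of (12), we apply (15) to $f=\beta(g-\bar g)$.

(a) For $g=\mathbb I_V$, we have $\|f\|_2^2\le\int\beta(g-\bar g)^2\le\int_V\beta\lesssim P_0(V)$.

(b) If $V$ misses $\frac14\mathbb B$, then every $\nu_i(V)$ is zero. Otherwise, $V\cap\frac12\mathbb B$ contains half of a ball of radius $1/4$, so $P_0(V)\gtrsim1$. Each finite difference of $f$ has bounded support. It is $O(1)$ on a slab of width $O(1/n)$ and $O(1/n)$ elsewhere. Its squared norm is thus $O(1/n)$.

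(c) Here $f$ is $O(1)$-Lipschitz on $\mathbb R^d$, so each finite difference has squared norm $O(n^{-2})$.

(d) Let $g=\ell(C_{u,b},\cdot)$ and $s=\sqrt{1+b^2}$. Let $\beta_1$ be the one-dimensional marginal of $\beta$. By (11), the integral of $\beta(g-\bar g)$ over the hyperplane $\langle u,x\rangle=y$ has the form
$$F(y)=F_0(y)-2s\beta_1(y)|y-b| .$$
The function $F_0$ is smooth and compactly supported, with derivatives bounded uniformly in $i$. Thus $F''$ is the sum of $-4s\beta_1(b)\delta_b$ and a compactly supported function of total variation $O(1)$. Integration by parts gives
$$\int F(y)\cos(j(y-b))\,dy=\frac{4s\beta_1(b)}{j^2}+O(j^{-3}).$$
The function $\beta_1$ is bounded below on $[0,1/8]$. Averaging over $n\le j<2n$ and using (12) proves (d). ∎

### C.3 Proofs of Theorem 3.3 and of the Second Bound in Theorem 4.2

Choose $R\ge1$ such that $P_0$ is supported on $R\mathbb B$. We apply Lemma A.1 to $P_0^+$ and the alternatives $P_i^+$.

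*Gaps.* Let $C$ be regular, and let $C'$ be its pair from Lemma A.2. For $i=(u,b)$, Lemmas C.1 and C.2(d) give
$$\Delta_{P_i}(C')\ge\ell(C',P_i)-\ell(C_{u,b},P_i)\ge c_1n^{-2}+\ell(C',\nu_i).$$
One center of $C'$ has norm at most $2R+1$, so $\ell(C',\cdot)$ is $O(1)$-Lipschitz on $\frac14\mathbb B$. By Lemma C.2(c), at most $O(n)$ indices satisfy $|\ell(C',\nu_i)|>c_1n^{-2}/2$. Since $N\gtrsim n^d$ and $d\ge2$, these are fewer than half of the indices for large $n$.

Codebooks that are not regular have gap at least $1/(k-1)$ under every alternative. Hence, for large $n$, condition 1 of Lemma A.1 holds with
$$\varepsilon=\frac{c_1}{2(k-1)n^2}.$$

*Information.* Suppose that the feedback of an action partitions $R\mathbb B$ into cells $V$. We use Lemma A.2(c), the inequality $\mathrm{KL}\le\chi^2$, and $P_i\ge P_0/2$. The information of the action is at most
$$\frac2N\sum_V\frac{\sum_i\nu_i(V)^2}{P_0(V)},$$
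where cells of zero mass are omitted. For $M$ cells, Lemma C.2(a) bounds this by $O(Mn^{-d-1})$. For the index of a regular codebook, the partition is trivial or is given by two complementary halfspaces. In that case Lemma C.2(b) gives the bound $O(n^{-d-2})$.

*Index feedback.* Call the regular codebooks cheap and the others costly. Take $n=\lceil c_2T^{1/(d+2)}\rceil$ with a large constant $c_2$. Then condition 2 of Lemma A.1 holds. Condition 3 holds with $c_0=1/(k-1)$ and $\iota\lesssim n^{-d-1}$. Therefore
$$R_T^\star\gtrsim\min\{Tn^{-2},\ n^{d+1}\}\gtrsim T^{d/(d+2)},$$
which proves Theorem 3.3.

*Designed feedback.* Take $n=\lceil c_2(MT)^{1/(d+1)}\rceil$ with a large constant $c_2$. Then every action is cheap. Lemma A.1 gives regret $\gtrsim Tn^{-2}\gtrsim M^{-2/(d+1)}T^{(d-1)/(d+1)}$, and expected excess risk $\gtrsim n^{-2}$ for a final codebook. This completes the proof of Theorem 4.2. ∎
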